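\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand*\R{\mathbb{R}}
\newcommand*\E{\mathbb{E}}
\newcommand*\T{\mathsf{T}}
\newcommand*\dd{\mathrm{d}}
\newcommand*\eps{\varepsilon}
\newcommand*\cI{\mathcal{I}}
\newcommand*\cL{\mathcal{L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Collision Probabilities in Deterministic Polynomial Time\\ for Uniformly Stable Linear Systems with Force Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-aware motion planning needs the probability that a continuous trajectory ever touches an obstacle.
Monte-Carlo methods estimate it in any state dimension, but their answers are random.
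The deterministic estimates used in planning either have an error that cannot be driven to zero or discretize the whole state space.
We show that sampling can be removed at polynomial cost.
Consider a time-varying linear-Gaussian closed loop with white force noise and an uncertain initial position, moving among convex obstacles that may overlap.
Fix the workspace dimension and uniform bounds on the matrix norms, the stability margin, and the nondegeneracy of the force noise.
We give a deterministic algorithm that returns an upper bound within a factor $1+\eps$ of the continuous-time collision probability, even when that probability is exponentially small.
Its running time is polynomial in the state dimension, the horizon, the number and geometric scale of the obstacles, and $1/\eps$, with a degree that depends on the fixed quantities.
An additive guarantee holds when a nonlinear subsystem of fixed dimension, with bounded Lipschitz nonlinearities, is coupled to a stable linear subsystem of any dimension.
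Both results come from a small Gaussian mixture that represents the belief conditioned on survival.
Its size is controlled by the information that the past of the position carries about its future.
\end{abstract}

\section{Introduction}

A planner that trades speed against safety must know how likely its plan is to fail.
For a robot with position $p(t)\in\R^d$ and obstacles $O_1,\ldots,O_m$, the quantity of interest is
\begin{equation}\label{eq:F}
  F \triangleq P\Big(\bigvee_{t\in[0,T]} p(t)\in O_1\cup\cdots\cup O_m\Big),\qquad T\ge1 .
\end{equation}
The workspace dimension $d$ is small.
The position is not Markov, however, and the closed-loop state behind it may include an estimator, a controller, flexible modes and disturbance models.
The dimension $n$ of that state can be large.

Frey, Steiner and How \cite{frey} set out to compute (\ref{eq:F}) without sampling.
They write $F$ as a sum over time in which the state distribution is weighted by the probability of having survived so far, which they call the \emph{anthropic likelihood}.
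Their practical estimate replaces this weight by the indicator of the safe set, and so counts a trajectory once for each exit.
They find that a Gaussian approximation of the surviving distribution is inconsistent, and they leave its reliable estimation as an open direction.
We give an estimate of this distribution with a proved error bound, and use it to compute $F$ itself.

Two parameters appear throughout.
The parameter $L\ge1$ describes the geometry and enters the running time polynomially.
The parameter $\kappa\ge1$ describes the dynamics and is held fixed.
Matrix norms are operator norms, so they need not grow with $n$.

\begin{assumption}\label{ass:obs}
  Each of the $m\ge1$ obstacles is compact and convex, lies within distance $L$ of the origin, and contains a ball of radius $1/L$.
\end{assumption}

Obstacles may overlap, so neither their union nor the free space has to be convex.
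Call a matrix function $A(t)$ \emph{$\kappa$-stable} if its transition matrix satisfies $\|\Phi(t,s)\|\le\kappa e^{-(t-s)/\kappa}$ for $0\le s\le t\le T$.
Our first model has the form obtained by linearizing an output-feedback loop about a plan.

\begin{assumption}[Linear closed loop]\label{ass:lin}
  The position is $p=p_{\rm nom}+r$, where $p_{\rm nom}$ is deterministic and $L$-Lipschitz with $|p_{\rm nom}(0)|\le L$.
  The deviation $x=(r,v,\zeta)\in\R^n$ obeys
  \begin{equation}\label{eq:lin}
    \dd x=A(t)x\,\dd t+G(t)\,\dd w ,
  \end{equation}
  where $w$ is a Brownian motion and the first $2d$ rows read
  \[
    \dd r=v\,\dd t,\qquad \dd v=C(t)x\,\dd t+D(t)\,\dd w .
  \]
  The matrix $A$ is $\kappa$-stable, $\|A\|,\|G\|\le\kappa$, and $DD^\T\succeq\kappa^{-1}I$.
  The initial state is a centered Gaussian, independent of $w$, with
  $L^{-1}\diag(I_d,0,0)\preceq\Cov x(0)\preceq\kappa I$.
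\end{assumption}

As in \cite{frey}, noise reaches the position only through the velocity.
The coefficients need only be measurable in time, and the noise may have any dimension.

Our main result, Theorem \ref{thm:lin}, concerns Assumptions \ref{ass:obs} and \ref{ass:lin} with $d$ and $\kappa$ fixed.
It gives a deterministic algorithm that returns $\hat F$ with
\[
  F\le\hat F\le(1+\eps)F
\]
in time polynomial in the input size, $T$, $L$ and $1/\eps$.
Here $F$ can be exponentially small in $L$.
Theorem \ref{thm:nonlin} gives additive error $\eps$ for a class of systems that are nonlinear in a fixed number of coordinates and linear in the rest.
Proposition \ref{prop:lower} shows that some restriction of this kind is necessary.

Running time means bit operations.
The input consists of polynomial-time routines that test rational points for membership in the obstacles and evaluate the model to a requested precision.
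For the linear dynamics, this means evaluating transition matrices and the usual response and covariance integrals.
Rational polytopes and piecewise-constant rational matrices, with any number of pieces, are an example.
The input size is taken to be at least $n+m$.

Section \ref{s:related} reviews earlier work.
Section \ref{s:info} bounds the information shared by the past and the future of the position, independently of $n$.
Section \ref{s:belief} turns any such bound into a deterministic recursion for the surviving distribution.
Section \ref{s:compute} derives the main theorems.
Proofs are collected in the Appendix.

\section{Related Work}\label{s:related}

\subsection{Sampling-Based Methods}
Plain Monte-Carlo (MC) needs on the order of $1/(\eps^2F)$ rollouts for relative error $\eps$.
Variance reduction \cite{janson} and better treatment of exit times \cite{modali} improve it in planning and control.
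For Gaussian exceedance problems, conditioning on a violation at one instant removes the factor $1/F$ \cite{aubeck,adler}.
That idea goes back to Karp and Luby \cite{karp}, and we use it to pass from additive to relative error.
Mixture Kalman filters \cite{chenliu} sample a few coordinates and integrate out the linear ones.
Chen, Majda and Tong \cite{cmt} analyze this way of avoiding the curse of dimension for conditionally Gaussian systems.
All of these methods are randomized.

\subsection{Direct Risk Estimates}
Boole's inequality \cite{blackmore} and recursive Gaussian truncation \cite{patil} are the usual discrete-time estimates.
Continuous-time alternatives use the reflection principle \cite{ariu,tanaka}, exit flow \cite{frey}, or barrier functions on beliefs \cite{mazouz}.
They are far cheaper than our algorithm, but none of them approximates $F$ to a prescribed accuracy.
Rice series \cite{azais} do converge under suitable conditions, through integrals of growing dimension.
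State-space abstractions \cite{abate} also converge, at a cost exponential in $n$.

\subsection{Deterministic Integration in High Dimension}
Pseudorandom generators approximate the Gaussian measure of an arbitrary convex polytope with $k$ faces to additive error $\eps$ \cite{hkm,cds}.
They need no stability assumption, but their cost is exponential in a polynomial of $\log k$ and $1/\eps$.
Tensor-train approximations of Gaussian densities have rank bounds when the off-diagonal blocks of the precision matrix have few or rapidly decaying singular values \cite{rohrbach}.
Cubature with recombination \cite{litterer} thins a particle cloud by matching local moments in the state space.

The closest algorithm is the sequential kernel herding of Lacoste-Julien, Lindsten and Bach \cite{skh}, which replaces the random step of a particle filter by greedy selection in a Hilbert space.
We adopt that scheme.
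Its error bounds involve kernel norms of the dynamics and likelihoods, which can grow with dimension and compound over time.
Our contribution is a kernel for which errors only add, a way to control the norms of the selected particles, and a dimension-free bound on the resulting particle count.
We know of no earlier deterministic polynomial-time approximation of (\ref{eq:F}) under Assumptions \ref{ass:obs} and \ref{ass:lin}, even with additive error.

\section{How Much the Position Remembers}\label{s:info}

From here on, $c\ge1$ denotes a constant that depends only on $\kappa$ and the fixed dimensions.
It may change from line to line and never depends on $n$.

Take $\delta=T/K\le\frac12$ and $t_k=k\delta$.
Define slightly blurred samples of the position,
\begin{equation}\label{eq:samples}
  Y_k\triangleq p(t_k)+\delta N_k,\qquad 0\le k\le K,
\end{equation}
where the $N_k$ are independent standard Gaussian vectors, independent of $x$.
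The blur keeps the joint covariance above $\delta^2I$.
The mutual information $I(Y_{\le k};Y_{>k})$ is known as the \emph{predictive information} \cite{bialek}.
The Markov property alone bounds it by a multiple of $n\log(T/\delta)$.
The factor $n$ can be removed.

\begin{proposition}\label{prop:info}
  Under Assumption \ref{ass:lin}, for every $k$,
  \[
    I(Y_{\le k};Y_{>k})\le c\log(T/\delta).
  \]
\end{proposition}

The force noise limits the rate at which $d$ position coordinates can reveal the state, and stability limits the time available for doing so.
The second point needs care.
Late samples barely depend on $x(t_k)$, but they can reveal the noise that masked it earlier.
The proof handles this by comparison with a system whose noise fades exponentially.

\section{A Deterministic Approximation of Anthropic Belief}\label{s:belief}

An error in the surviving distribution matters only if it changes the law of future positions.
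We therefore measure error by that law.
This section does so for a general discrete model that serves both main theorems.

\subsection{Gaussian Sequences with Labels}
Let $Z=(Z_1,\ldots,Z_K)$ be a centered Gaussian vector with blocks in $\R^q$ and $\Lambda^{-1}I\preceq\Cov Z\preceq\Lambda I$, where $\Lambda\ge2$.
Starting from a given $\ell_0$, let it drive \emph{labels} in a finite set $\cL$:
\begin{equation}\label{eq:machine}
  Y_k=Z_k+\sum_{j<k}B_{kj}(\ell_j),\qquad \ell_k=\Gamma_k(\ell_{k-1},Y_k).
\end{equation}
Each map $\Gamma_k(\ell,\cdot)$ is constant on the cells of a known cubic grid with side in $[1/\Lambda,1]$.
In the linear application $B=0$, and the label records whether a collision has occurred.

A \emph{history} $h$ is a value of $Z_{\le k}$.
It determines $\ell_0,\ldots,\ell_k$ and the shift carried into the future,
\[
  s_k\triangleq\Big(\sum_{j<k}B_{ij}(\ell_j)\Big)_{i>k}.
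\]
Put $X_k\triangleq Z_{>k}+s_k$.
Adding $(B_{ik}(\ell_k))_{i>k}$ to $X_k$ gives $(Y_{k+1},X_{k+1})$.
Hence $(\ell_{k+1},X_{k+1})$ is a fixed function of $(\ell_k,X_k)$.

Write
\begin{gather*}
  \mu_k\triangleq\E[Z_{>k}\mid Z_{\le k}],\qquad M_k\triangleq\Cov\mu_k,\\
  V_k\triangleq\Cov(Z_{>k}\mid Z_{\le k}).
\end{gather*}
Given $h$, the vector $X_k$ has the density $f_h$ of $\mathcal N(\mu_k+s_k,V_k)$.
Suppose we are given matrices $S_k$ with $s_ks_k^\T\preceq S_k$ for every history, and define
\begin{equation}\label{eq:I}
  R_k\triangleq V_k+M_k+S_k,\qquad
  \cI\triangleq\max_k\frac12\log\frac{\det R_k}{\det V_k}.
\end{equation}
When $B=0$ we take $S_k=0$, and $\cI$ is then the largest predictive information of $Z$.

\subsection{Thinning by the Future}
Let $\varrho_k$ be the density of $\mathcal N(0,R_k)$, and attach to each history the function
\[
  \phi_h\triangleq f_h/\sqrt{\varrho_k}\in L^2 .
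\]
The inner product $\langle\phi_h,\phi_{h'}\rangle$ is a Gaussian integral, so it has a closed form however long the future is.
By Cauchy--Schwarz, for any real coefficients $a_h$,
\begin{equation}\label{eq:CS}
  \Big\|\sum_h a_hf_h\Big\|_1\le\Big\|\sum_h a_h\phi_h\Big\|_2 .
\end{equation}
A computable quantity thus controls the error in every future event at once.
To make it small we use a standard greedy lemma \cite{jones,herding}.

\begin{lemma}\label{lem:greedy}
  Let $\bar\psi$ be a convex combination of finitely many vectors of norm at most $\rho$ in a Hilbert space.
  From approximate inner products, one can select $N$ of them, with repetition, whose average is within $\rho\sqrt{5/N}$ of $\bar\psi$.
  The selection is deterministic and takes time polynomial in $N$ and the number of vectors.
\end{lemma}

The norm of $\phi_h$ is moderate for typical histories, but a greedily chosen history need not be typical.
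We control this with a pessimistic estimator in the sense of \cite{raghavan}.
Define
\begin{align}
  Q_j&\triangleq\sqrt{\frac{\det V_j}{\det(V_j+2M_j)}}\;e^{\mu_j^\T(V_j+2M_j)^{-1}\mu_j},\label{eq:Q}\\
  \Theta_k(h)&\triangleq\frac{\alpha}{K}\,\E\Big[\frac{|Z|^2}{qK\Lambda}+\sum_{j=1}^{K-1}Q_j\,\Big|\,Z_{\le k}=h\Big],\label{eq:guard}
\end{align}
where $\alpha$ is a per-step tolerance.
Put $\bar\Theta_k=\min(1,\Theta_k)$.
These functions also have closed forms.

The algorithm keeps weights $\omega_k(h)\ge0$, of total at most one, on finitely many histories.
It starts from the empty history and repeats three steps.
\begin{enumerate}
  \item \emph{Branch.} Extend each history over a fine grid of values of $Z_{k+1}$, with conditional Gaussian weights.
  \item \emph{Discard.} Remove the extensions with $\Theta_{k+1}\ge1$ and keep those with $\Theta_{k+1}<\frac12$. Either choice is allowed in between.
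  \item \emph{Thin.} For each label, apply Lemma \ref{lem:greedy} to the vectors $(\phi_h,\bar\Theta_{k+1}(h))\in L^2\oplus\R$, keeping the total weight of that label.
\end{enumerate}

\begin{proposition}\label{prop:belief}
  For any $\theta\in(0,1)$, the parameters of this algorithm can be chosen so that, for every $k\le K$,
  \begin{equation}\label{eq:belief}
    \Big\|\sum_h\omega_k(h)\,\mathbf 1_{\ell_k(h)}\otimes f_h-\mathrm{Law}(\ell_k,X_k)\Big\|_1\le\theta .
  \end{equation}
  In particular, it finds the law of $\ell_K$ to within $\theta$.
  Its running time, counting evaluations of the data, is
  \[
    \big(|\cL|\,e^{\cI}\big)^{O(1)}\,(qK\Lambda/\theta)^{O(q)} .
  \]
\end{proposition}

The part of the mixture with the label ``no collision yet'' is our approximation of the unnormalized anthropic belief.
By (\ref{eq:belief}), it gives the joint probability of survival and any event about future samples.
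Proposition \ref{prop:belief} assumes no Markov structure.
For example, it approximates the orthant probability of any polynomially conditioned Gaussian vector with logarithmic predictive information, to additive error, in deterministic polynomial time.

\section{Computing $F$}\label{s:compute}

\subsection{Grazing Trajectories}
Discretization misjudges trajectories that barely touch or barely miss an obstacle.
Fix an obstacle $O$, let $o$ be the center of its inner ball, and define the gauge
\[
  g(y)\triangleq\inf\{\lambda\ge0: y\in o+\lambda(O-o)\}.
\]
It is convex and $L$-Lipschitz, and $O=\{g\le1\}$.
Call a continuous path $\pi$ on a compact interval $W$ \emph{$\eta$-grazing} if $|\min_Wg(\pi(t))-1|\le\eta$.

\begin{lemma}\label{lem:graze}
  Let $0<\eta\le1/16$ and $J=\lfloor\eta^{-1/2}\rfloor$.
  The $\eta$-grazing paths are covered by at most $cL^{2d}$ closed sets $E$ with the following property.
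  For some $u\in\R^d$ with $|u|\le12L\eta$, the translates $E+u,\ldots,E+Ju$ are pairwise disjoint and contain only paths that meet $O$.
\end{lemma}

Grazing is therefore much rarer than colliding whenever small translations change probabilities only slightly.

\subsection{Linear Systems}
Let $U$ be the union of those cells of a grid of side $\delta$ whose centers lie in an obstacle.
Let $F_K$ be the probability that some sample (\ref{eq:samples}) lies in $U$, and let $b_k$ be the density of $Y_k$.
Splitting by the first such sample gives
\begin{gather}
  F_K=\sum_{k=0}^K\int_U\Psi_k(y)\,b_k(y)\,\dd y,\label{eq:first}\\
  \Psi_k(y)\triangleq P(Y_j\notin U\ \forall j<k\mid Y_k=y).\nonumber
\end{gather}
This is a sampled counterpart of the time-additive formula in \cite{frey}, with $\Psi_k$ as the anthropic likelihood.
Since $\int_Ub_k\le F_K$, a small additive error in $\Psi_k$ is a small relative error in $F_K$.
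Propositions \ref{prop:info} and \ref{prop:belief} supply that additive accuracy.

\begin{theorem}\label{thm:lin}
  Fix $d$ and $\kappa$.
  Under Assumptions \ref{ass:obs} and \ref{ass:lin}, there is a deterministic algorithm that, given $\eps\in(0,1)$, returns $\hat F$ with
  \[
    F\le\hat F\le(1+\eps)F .
  \]
  Its running time is polynomial in the input size, $T$, $L$ and $1/\eps$.
  The polynomial, including its degree, depends on $d$ and $\kappa$.
\end{theorem}

The state dimension enters only when the covariance of the samples is formed.

\subsection{Systems with a Nonlinear Core}
Labels allow the same recursion to carry nonlinear dynamics.
Let the \emph{core} be $\xi=(p,z)\in\R^d\times\R^q$, where $q\ge d$ and the first $d$ coordinates of $z$ are the velocity $v$.
The others might describe attitude or actuator states.
Let $\zeta\in\R^n$ be the remaining state.

\begin{assumption}[Nonlinear core]\label{ass:nonlin}
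  The system is
  \begin{align}
    \dd p&=v\,\dd t,\nonumber\\
    \dd z&=\big(a(t,\xi)+C(t)\zeta\big)\dd t+D(t)\,\dd w,\label{eq:nonlin}\\
    \dd\zeta&=\big(A(t)\zeta+b(t,\xi)\big)\dd t+G(t)\,\dd w .\nonumber
  \end{align}
  The functions $a$ and $b$ are $L$-Lipschitz in $(t,\xi)$, with $|a|\le L$ and $|b|\le\beta$.
  The four matrices have norm at most $\kappa$, and $DD^\T\succeq\kappa^{-1}I$.
  Both $A$ and $A-GD^+C$ are $\kappa$-stable, where $D^+=D^\T(DD^\T)^{-1}$.
  The variables $\xi(0)$, $\zeta(0)$ and $w$ are independent and Gaussian, with $|\E\xi(0)|\le L$, $L^{-1}I\preceq\Cov\xi(0)\preceq LI$, $\E\zeta(0)=0$ and $\Cov\zeta(0)\preceq\kappa I$.
\end{assumption}

If $z$ and $\zeta$ are driven by independent noises, then $GD^+=0$ and the two stability conditions coincide.
The core need not be stable, and its nearby trajectories may separate exponentially fast.

\begin{theorem}\label{thm:nonlin}
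  Fix $q$ and $\kappa$.
  Under Assumptions \ref{ass:obs} and \ref{ass:nonlin}, there is a deterministic algorithm that, given $\eps\in(0,1)$, returns $\hat F$ with
  \[
    F\le\hat F\le F+\eps .
  \]
  Its running time is $e^{c(1+\beta^2)}$ times a polynomial in the input size, $T$, $L$ and $1/\eps$.
  The degree depends on $q$ but not on $\kappa$.
\end{theorem}

The large part of the state cannot be allowed to act through an arbitrary nonlinearity.
This follows from the classical fooling-function argument of numerical integration \cite{novak}.

\begin{proposition}\label{prop:lower}
  Replace $C\zeta$ in (\ref{eq:nonlin}) by $\varphi(\zeta)$, where $\varphi:\R^n\to[0,1]$ is $1$-Lipschitz and is known only through evaluations.
  There are absolute constants $\eps_0>0$ and $L$ such that, already for $d=q=T=1$ and $\kappa=2$, every deterministic algorithm with additive error $\eps_0$ needs at least $\eps_0^2(n/e)^{n/2}$ evaluations in the worst case.
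\end{proposition}

\section{Conclusion}

For uniformly stable linear closed loops with force noise, in a workspace of fixed dimension, the continuous-time collision probability can be certified to any relative accuracy in deterministic polynomial time.
Additive accuracy remains possible with a small nonlinear core.
In both cases the anthropic belief is tractable because it has to be accurate only in what it predicts about the future.

These are complexity results.
The polynomials are large, we report no experiments, and the greedy step makes $\hat F$ non-smooth in the plan.
Two questions remain open: whether the dependence on $\kappa$ can be made polynomial, and whether relative error is attainable with a nonlinear core.

\begin{thebibliography}{99}
\bibitem{frey} K. M. Frey, T. J. Steiner, and J. P. How. Collision probabilities for continuous-time systems without sampling. In \emph{Robotics: Science and Systems}, 2020. arXiv:2006.01109.
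\bibitem{janson} L. Janson, E. Schmerling, and M. Pavone. Monte Carlo motion planning for robot trajectory optimization under uncertainty. In \emph{Robotics Research}. Springer, 2018.
\bibitem{modali} S. Modali and T. Tanaka. Higher-order approximation of exit functionals in sampling-based stochastic model predictive control. arXiv:2609.25257, 2026.
\bibitem{aubeck} S. K. Au and J. L. Beck. First excursion probabilities for linear systems by very efficient importance sampling. \emph{Probab. Eng. Mech.}, 16, 2001.
\bibitem{adler} R. J. Adler, J. H. Blanchet, and J. Liu. Efficient Monte Carlo for high excursions of Gaussian random fields. \emph{Ann. Appl. Probab.}, 22, 2012.
\bibitem{karp} R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. In \emph{FOCS}, 1983.
\bibitem{chenliu} R. Chen and J. S. Liu. Mixture Kalman filters. \emph{J. Roy. Statist. Soc. B}, 62, 2000.
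\bibitem{cmt} N. Chen, A. J. Majda, and X. T. Tong. Rigorous analysis for efficient statistically accurate algorithms for solving Fokker--Planck equations in large dimensions. \emph{SIAM/ASA J. Uncertain. Quantif.}, 6, 2018.
\bibitem{blackmore} L. Blackmore and M. Ono. Convex chance constrained predictive control without sampling. In \emph{AIAA Guidance, Navigation, and Control Conf.}, 2009.
\bibitem{patil} S. Patil, J. van den Berg, and R. Alterovitz. Estimating probability of collision for safe motion planning under Gaussian motion and sensing uncertainty. In \emph{ICRA}, 2012.
\bibitem{ariu} K. Ariu, C. Fang, M. Arantes, C. Toledo, and B. Williams. Chance-constrained path planning with continuous time safety guarantees. In \emph{AAAI Workshops}, 2017.
\bibitem{tanaka} A. Patil and T. Tanaka. Upper bounds for continuous-time end-to-end risks in stochastic robot navigation. arXiv:2205.08583, 2022.
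\bibitem{mazouz} R. Mazouz, Q. H. Ho, Z. N. Sunberg, and M. Lahijanian. Continuous-time Gaussian belief trees for motion planning. arXiv:2607.02884, 2026.
\bibitem{azais} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{abate} A. Abate, J.-P. Katoen, J. Lygeros, and M. Prandini. Approximate model checking of stochastic hybrid systems. \emph{Eur. J. Control}, 16, 2010.
\bibitem{hkm} P. Harsha, A. Klivans, and R. Meka. An invariance principle for polytopes. \emph{J. ACM}, 59, 2012.
\bibitem{cds} E. Chattopadhyay, A. De, and R. A. Servedio. Simple and efficient pseudorandom generators from Gaussian processes. In \emph{CCC}, 2019.
\bibitem{rohrbach} P. B. Rohrbach, S. Dolgov, L. Grasedyck, and R. Scheichl. Rank bounds for approximating Gaussian densities in the tensor-train format. \emph{SIAM/ASA J. Uncertain. Quantif.}, 10, 2022.
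\bibitem{litterer} C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.}, 22, 2012.
\bibitem{skh} S. Lacoste-Julien, F. Lindsten, and F. Bach. Sequential kernel herding: Frank--Wolfe optimization for particle filtering. In \emph{AISTATS}, 2015.
\bibitem{bialek} W. Bialek, I. Nemenman, and N. Tishby. Predictability, complexity, and learning. \emph{Neural Comput.}, 13, 2001.
\bibitem{jones} L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.}, 20, 1992.
\bibitem{herding} Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In \emph{UAI}, 2010.
\bibitem{raghavan} P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. \emph{J. Comput. System Sci.}, 37, 1988.
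\bibitem{novak} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
\bibitem{lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
\end{thebibliography}

\appendix
\subsection{Proofs of Stated Results}

We use the following consequence of Girsanov's theorem (see \cite{lehec}).
If $w$ is a Brownian motion and $u$ is progressively measurable, then
\begin{equation}\label{eq:girsanov}
  \mathrm{KL}\Big(w+\int_0^\cdot u\,\dd t\ \Big\|\ w\Big)\le\frac12\,\E\int|u|^2\dd t ,
\end{equation}
where KL is the relative entropy of the two laws.
The same holds conditionally on initial data.

\medskip
\textbf{Proposition \ref{prop:info}}
\begin{IEEEproof}
  Subtract the nominal path and put $t=t_k$.
  Stability gives $\Cov x(s)\preceq cI$ for all $s$.
  By the Markov property, it suffices to bound $I(x(t);Y_{>k})$.

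  For $s\ge t$, let $\sigma(s)=e^{-(s-t)/(2\kappa)}$ and represent the noise as $\dd w=\sigma\,\dd w'+\sqrt{1-\sigma^2}\,\dd w''$, with independent Brownian motions $w'$ and $w''$.
  Let $x'=(r',v',\zeta')$ solve (\ref{eq:lin}) from $x'(t)=x(t)$ with noise $\sigma\,\dd w'$.
  Let $Y'=(r'(t_i)+\delta N_i)_{i>k}$.
  Then $Y_{>k}-Y'$ is independent of $(x(t),Y')$, so
  \[
    I(x(t);Y_{>k})\le I(x(t);Y').
  \]
  The noise fades at half the stability rate, so variation of constants gives
  \begin{equation}\label{eq:damped}
    \Cov x'(s)\preceq c\,\sigma(s)^2I .
  \end{equation}

  Put $\xi=(r(t),v(t))$.
  By the chain rule,
  \[
    I(x(t);Y')=I(\xi;Y')+I(x(t);Y'\mid\xi).
  \]
  The covariance of $\E[Y'\mid\xi]$ has rank at most $2d$ and norm at most $cK$, while $\Cov(Y'\mid\xi)\succeq\delta^2I$.
  Thus the first term is at most $d\log(1+cK/\delta^2)$.

  For the second term, let $\tau=\kappa\log(K/\delta^2)$.
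  Replace the samples in $[t,t+\tau]\cap[0,T]$ by the whole path of $v'$ on that interval.
  Given $\xi$, this can only increase the information.
  The information is at most the expected relative entropy of the law of these data given $x(t)$, with respect to any reference law that depends only on $\xi$.

  Choose the reference in which $\dd v'=\sigma D\,\dd w'$ and the later samples are independent pure noise $\delta N_i$.
  Apply the chain rule for relative entropy.
  For the path, use (\ref{eq:girsanov}) on $\int(\sigma^2DD^\T)^{-1/2}\dd v'$.
  For the later samples, use convexity to condition on all of $x'$.
  This bounds the second term by
  \[
    \frac\kappa2\int_t^{(t+\tau)\wedge T}\frac{\E|Cx'(s)|^2}{\sigma(s)^2}\,\dd s+\sum_{t_i>t+\tau}\frac{\E|r'(t_i)|^2}{2\delta^2}.
  \]
  Both $Cx'$ and $r'$ have only $d$ coordinates.
  By (\ref{eq:damped}), the display is therefore at most $c\tau+cKe^{-\tau/\kappa}/\delta^2=c\tau+c$.
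  Since $K=T/\delta\ge2$ and $T\ge1$, the claim follows.
\end{IEEEproof}

\medskip
\textbf{Lemma \ref{lem:greedy}}
\begin{IEEEproof}
  Let $e_j=\sum_{i\le j}(\psi_i-\bar\psi)$ for the vectors chosen so far.
  The weighted mean of $\langle e_j,\psi-\bar\psi\rangle$ over the candidates $\psi$ is zero.
  Evaluating these numbers to accuracy $\rho^2/4$ and taking the smallest yields $\psi_{j+1}$ with $\langle e_j,\psi_{j+1}-\bar\psi\rangle\le\rho^2/2$.
  Then $\|e_{j+1}\|^2\le\|e_j\|^2+5\rho^2$, and so $\|e_N/N\|\le\rho\sqrt{5/N}$.
\end{IEEEproof}

\medskip
\textbf{Proposition \ref{prop:belief}}
\begin{IEEEproof}
  Set $\alpha=\theta/(11K)$.
  In this proof, ``polynomial'' means $(qK\Lambda/\alpha)^{O(1)}$ unless stated otherwise.
  At $k=K$ the future is empty, and we read $f_h=\phi_h=1$.

  \emph{Norms.}
  Drop the index $k$ and let $y=\mu+s$.
  Completing the square gives
  \[
    \|\phi_h\|^2=\frac{\det R}{\sqrt{\det V\det(2R-V)}}\;e^{y^\T(2R-V)^{-1}y}.
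  \]
  We have $2R-V=V+2M+2S$.
  For every vector $u$,
  \[
    2u^\T s-2u^\T Su\le2u^\T s-2(u^\T s)^2\le\tfrac12 .
  \]
  Maximizing $2u^\T y-u^\T(2R-V)u$ over $u$ thus shows that the exponent is at most $\mu^\T(V+2M)^{-1}\mu+\frac12$.
  Since $\det(2R-V)\ge\det(V+2M)$, we obtain
  \[
    \|\phi_h\|^2\le2e^{2\cI}Q_k(h).
  \]

  Because $\mu_j\sim\mathcal N(0,M_j)$, a Gaussian integration gives $\E Q_j=1$.
  Hence $\Theta_k$ is a nonnegative martingale with $\Theta_0\le\alpha$.
  Any history with $\Theta_k(h)<1$ satisfies
  \begin{align}
    \E\big[|Z|^2\mid h\big]&\le qK^2\Lambda/\alpha,\label{eq:size}\\
    \|\phi_h\|^2+\bar\Theta_k(h)^2&\le\rho^2\triangleq1+2e^{2\cI}K/\alpha .\nonumber
  \end{align}
  In the thinning step take an integer $N$ between $5\rho^2/\alpha^2$ and $6\rho^2/\alpha^2$.

  \emph{Regularity.}
  The linear map $h\mapsto\E[Z\mid h]$ has norm at most $\Lambda$.
  The conditional covariance of any further coordinates lies between $\Lambda^{-1}I$ and $\Lambda I$.
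  The shift $s_k$ does not depend on the last block of $h$.
  So $f_h$ is $\Lambda^{3/2}$-Lipschitz in that block, as a map into $L^1$.

  Multiplying the density of $Z$ by $Q_j$ gives a centered Gaussian density with a larger covariance.
  The function $\E[Q_j\mid h]$ is the ratio of the two marginal densities of $h$.
  It is therefore a constant times $e^{h^\T Hh/2}$ with $0\preceq H\preceq\Lambda I$.
  It follows that $\bar\Theta_k$ has a polynomial Lipschitz constant on any ball of polynomial radius.

  \emph{Branching.}
  Fix a retained history $h$.
  Subdivide the grid of $\Gamma_{k+1}$ into small cubes, and regard them as cubes of values of $Z_{k+1}$ through (\ref{eq:machine}).
  The next label is constant on each cube.
  By (\ref{eq:size}) and Markov's inequality, $|h|$ is polynomially bounded and all but $\alpha/4$ of the conditional mass of $Z_{k+1}$ lies in a ball of polynomial radius.
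  On that ball the conditional log-density has a polynomial Lipschitz constant.

  Extend $h$ by the centers of the cubes that meet the ball.
  Use midpoint weights, scaled down slightly so that they sum to at most one.
  An inverse-polynomial side length ensures two properties.
  The weights differ from the true probabilities of all cubes by at most $\alpha$ in total.
  Also, on each cube used, $\bar\Theta_{k+1}$ varies by at most $\alpha$ and the density $f$ varies by at most $\alpha$ in $L^1$.
  The number of extensions is $(qK\Lambda/\alpha)^{O(q)}$.

  \emph{Discarded mass.}
  Let $\Delta_k$ be the weight discarded at step $k$, and let $\gamma_k=\sum_h\omega_k(h)\bar\Theta_k(h)$.
  By concavity, $\E[\bar\Theta_{k+1}\mid h]\le\bar\Theta_k(h)$ for every $h$.
  So branching raises the weighted sum of $\bar\Theta$ by at most $2\alpha$.
  Discarding lowers it by at least $\Delta_{k+1}/2$, and thinning changes it by at most $\alpha$.
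  Thus $\gamma_{k+1}+\Delta_{k+1}/2\le\gamma_k+3\alpha$, and
  \[
    \sum_k\Delta_k\le2(\alpha+3K\alpha)\le8K\alpha .
  \]

  \emph{Error.}
  Let $e_k$ be the left side of (\ref{eq:belief}), so $e_0=0$.
  Suppose each history were extended by the exact conditional law of $Z_{k+1}$.
  The new mixture would then be the image of the old one under the map $(\ell_k,X_k)\mapsto(\ell_{k+1},X_{k+1})$.
  The true law evolves by the same map, and taking images does not increase $L^1$ distance.
  Actual branching adds at most $2\alpha$, and discarding adds at most $\Delta_{k+1}$.
  By (\ref{eq:CS}), thinning adds at most $\alpha$ times the weight of each label, hence at most $\alpha$ in all.
  Therefore $e_k\le3K\alpha+8K\alpha=\theta$.

  \emph{Cost.}
  At most $|\cL|N$ histories are retained at each step, which gives the stated operation count.
  A history is stored as a list of cube indices, so rounding errors do not accumulate in it.
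  Kernel values, branching weights and values of $\Theta$ come from determinants, inverses, square roots and exponentials.
  The matrices inverted have condition numbers $(\Lambda e^{\cI})^{O(1)}$.
  For the tilted Gaussians this holds because the eigenvalues of $2M(V+2M)^{-1}$ are at most $1-1/(1+2\Lambda^2)$.
  The arguments of the exponentials are polynomial in the same parameters and $e^{\cI}$.
  Both the discard test and the greedy choice allow slack, so polynomially many bits suffice.
\end{IEEEproof}

\medskip
\textbf{Lemma \ref{lem:graze}}
\begin{IEEEproof}
  Take a $1/(4L)$-net of the ball of radius $3L$ about the origin, with at most $cL^{2d}$ points.
  For a net point $y$, let $E_y$ consist of the grazing paths that have a time $t$ with
  \[
    g(\pi(t))\le1+\eta,\qquad |\pi(t)+y-o|\le1/(4L).
  \]
  These sets are closed.
  They cover the grazing paths because $g(\pi(t))\le1+\eta$ implies $|\pi(t)-o|\le3L$.

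  At such a time $g(\pi(t)+y)\le\frac14$.
  For $4\eta\le\lambda\le1$, convexity gives
  \[
    g(\pi(t)+\lambda y)\le(1-\lambda)(1+\eta)+\lambda/4\le1-2\eta .
  \]
  Hence every path in $E_y+\lambda y$ meets $O$ and is not grazing.
  Take $u=4\eta y$ and note that $4\eta J\le1$.
  If $E_y+ju$ met $E_y+j'u$ with $j>j'$, then $E_y+(j-j')u$ would contain a grazing path, which is impossible.
\end{IEEEproof}

\medskip
\textbf{Theorem \ref{thm:lin}}
\begin{IEEEproof}
  Write $\Pi$ for a quantity of the form $c(2mTL)^{O(d)}$, which may grow from line to line.
  Let $\eta\le1/\Pi$ and $K=\lceil T/\eta^3\rceil$.
  The probability that $p(0)$ lies in the inner ball of $O_1$ gives
  \begin{equation}\label{eq:Flower}
    F\ge e^{-\Pi}.
  \end{equation}

  \emph{Translations.}
  Divide $[0,T]$ into $\lceil T\rceil$ equal windows.
  We claim that translating the position by $y\in\R^d$ throughout one window is achieved by a Cameron--Martin shift of $(x(0),w)$ of norm $H\le\Pi|y|$.
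  For a prescribed acceleration $e(t)$, let
  \begin{equation}\label{eq:inverse}
    u=D^+(e-C\chi),\qquad \dot\chi=A\chi+Gu ,
  \end{equation}
  where $D^+=D^\T(DD^\T)^{-1}$.
  Then the position component of $\chi$ has acceleration $e$.

  For the first window, take $\chi(0)=(y,0,0)$ and $e=0$.
  This shift of the initial state has norm at most $\sqrt L|y|$.
  For a later window, start from $\chi=0$ one window earlier, move the position smoothly to rest at $y$, and hold it there.
  In both cases set $u=0$ outside these windows.
  Gronwall's inequality over a time of at most $2$ gives $\|u\|_{L^2}\le c|y|$, which proves the claim.

  \emph{Grazing.}
  Let $E$ be a set of paths on a window, and let $H\le1$.
  The Cameron--Martin formula gives, for a variable $N\sim\mathcal N(0,H^2)$,
  \begin{align*}
    P(p\in E+y)&=\E\big[\mathbf 1_{p\in E}\,e^{N-H^2/2}\big]\\
    &\ge e^{-1}\big(P(p\in E)-e^{-1/(8H^2)}\big).
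  \end{align*}
  The inequality follows by restricting to $N\ge-\frac12$.
  Apply this to the $J$ translates in Lemma \ref{lem:graze}, for which $|y|\le12L\sqrt\eta$.
  Their probabilities sum to at most $F$, so
  \[
    P(p\in E)\le eF/J+e^{-1/(\Pi\eta)} .
  \]
  The probability of grazing some obstacle in some window is therefore at most $\Pi\sqrt\eta\,F+\Pi e^{-1/(\Pi\eta)}$.

  \emph{Discretization.}
  For $t\in[t_k,t_{k+1}]$ we have $|r(t)-r(t_k)|^2\le\delta\int_0^T|v|^2$.
  Each $v(t)$ is centered Gaussian with bounded covariance, so Jensen's inequality gives $\E\exp\big(\int_0^T|v|^2/(cT)\big)\le2$.
  The nominal path moves at most $L\delta$ per step, the blur is $\delta N_k$, and $\delta\le\eta^3$.
  Hence, outside an event of probability $\Pi Ke^{-1/(\Pi\eta)}$, the center of the cell containing $Y_k$ is within $\eta/L$ of $p(t)$ for every $k$ and every $t\in[t_k,t_{k+1}]\cap[0,T]$.

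  Suppose this holds.
  If some $Y_k\in U$ but there is no collision, then some obstacle has minimal gauge in $(1,1+\eta]$ on some window.
  If there is a collision but no $Y_k\in U$, then some such minimum lies in $(1-\eta,1]$.
  Both are grazing events, so
  \[
    |F_K-F|\le\Pi\sqrt\eta\,F+\Pi Ke^{-1/(\Pi\eta)} .
  \]
  Take $\eta=(\eps/\Pi')^2$ for a sufficiently large $\Pi'$ of the same form.
  By (\ref{eq:Flower}), $|F_K-F|\le\eps F$.
  The number $K$ is polynomial in $m$, $T$, $L$ and $1/\eps$.

  \emph{Anthropic likelihoods.}
  Fix $k\ge1$ and $y$.
  Given $Y_k=y$, the vector $Y_{<k}$ is Gaussian, with covariance between $\delta^2I$ and $cKI$.
  By the chain rule and Proposition \ref{prop:info}, for each $j<k$,
  \begin{align*}
    I(Y_{\le j};Y_{j+1},\ldots,Y_{k-1}\mid Y_k)&\le I(Y_{\le j};Y_{>j})\\
    &\le c\log(T/\delta).
  \end{align*}
  Conditional covariances do not depend on $y$, so this bounds the predictive information for each $y$.

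  Apply Proposition \ref{prop:belief} to the centered conditional vector, with $B=0$ and $S=0$.
  Use two labels to record whether $U$ has been visited, and translate the grids by the conditional means.
  Since $e^{\cI}\le(T/\delta)^c$, this computes $\Psi_k(y)$ to within $\theta=\eps/(K+1)$ in polynomial time.
  Also $\Psi_0=1$.

  \emph{Quadrature.}
  The set $U$ lies within distance $L+\sqrt d$ of the origin, and $|\E Y_k|\le L(1+T)$.
  By the covariance bounds, $\log b_k$ has a polynomial Lipschitz constant on that ball.
  So does $\Psi_k$, because $y$ changes only the conditional mean.
  Subdivide the cells of $U$ until both functions vary by at most $\theta$ on each piece.
  There are polynomially many pieces.

  Evaluate (\ref{eq:first}) by the midpoint rule, with $b_k$ computed to relative accuracy $\theta$.
  The error in the $k$th term is $O(\theta)\int_Ub_k\le O(\theta)F_K$.
  The sum is therefore $(1\pm O(\eps))F$.
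  Running with a constant fraction of $\eps$ and scaling the result up gives the stated one-sided bound.
\end{IEEEproof}

\medskip
\textbf{Theorem \ref{thm:nonlin}}
\begin{IEEEproof}
  Now let $\Pi$ denote a quantity of the form $c(2mTL(1+\beta))^{O(q)}$.
  Let $\zeta^0$ solve the last equation of (\ref{eq:nonlin}) with $b=0$ and $\zeta^0(0)=\zeta(0)$.
  Define the centered Gaussian process $\dd Z=C\zeta^0\dd t+D\,\dd w$, with $Z(0)=0$.
  The core satisfies $\dd p=v\,\dd t$ and
  \begin{equation}\label{eq:core}
    \dd z=\Big(a(t,\xi)+C\!\int_0^t\!\Phi(t,s)\,b(s,\xi(s))\,\dd s\Big)\dd t+\dd Z .
  \end{equation}
  By the Lipschitz condition, this equation determines $\xi$ pathwise from $(\xi(0),Z)$.

  Given an adapted process $e$, define $u$ by (\ref{eq:inverse}), using the present matrices and starting from $\chi=0$ at any chosen time.
  Adding $u\,\dd t$ to $\dd w$ then adds exactly $e\,\dd t$ to $\dd Z$.
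  Stability of $A-GD^+C$ and Young's inequality give
  \begin{equation}\label{eq:energy}
    \int|u|^2\dd t\le c\int|e|^2\dd t .
  \end{equation}

  \emph{A labeled model.}
  Let $\delta=T/K\le\frac12$ and $Z_k=Z(t_k)-Z(t_{k-1})$.
  Write $[\,\cdot\,]$ for coordinatewise rounding to multiples of $\delta^2$.
  For the term in $a$ below, any fixed computed rounding with error at most $\delta^2$ will do.
  Starting from $\bar\xi_0=[\xi(0)]$, set
  \begin{align*}
    Y_k&=Z_k+\int_{t_{k-1}}^{t_k}C\bar\zeta\,\dd t,\\
    \bar z_k&=\bar z_{k-1}+[\delta\,a(t_{k-1},\bar\xi_{k-1})]+[Y_k],\\
    \bar p_k&=\bar p_{k-1}+[\delta\,\bar v_{k-1}].
  \end{align*}
  Here $\bar\zeta(t)=\int_0^t\Phi(t,s)\bar b(s)\,\dd s$, and $\bar a,\bar b$ are the step functions equal to $a(t_j,\bar\xi_j)$ and $b(t_j,\bar\xi_j)$ on $[t_j,t_{j+1})$.
  For every history, $|\bar\zeta|\le\kappa^2\beta$.

  Since the drifts are bounded, $\E\max_k|\bar\xi_k|\le\Pi$.
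  The sequence thus stays in a box of radius $\Pi/\eps$ except with probability $\eps$.
  Use the lattice points of this box as labels.
  Add two absorbing labels, one for $\bar p_k$ entering an obstacle and one for leaving the box, and let both contribute $B=0$.
  For each value of $\bar\xi_0$, this is a model of the form (\ref{eq:machine}).

  \emph{Its parameters.}
  If a Gaussian vector with covariance $V$ is linear in $w$, then $y^\T V^{-1}y$ is the least energy of a deterministic input that shifts it by $y$.
  By (\ref{eq:energy}), any vector $y$ of increments can be produced with energy at most $c|y|^2/\delta$.
  The independent contribution of $\zeta(0)$ only enlarges the covariance.
  Hence $\Cov(Z_1,\ldots,Z_K)\succeq(\delta/c)I$.
  Its trace is at most $cT$, so we may take $\Lambda=cT/\delta^2$.

  Let $\mathcal O$ map $y\in\R^n$ to the vector of integrals of $C(t)\Phi(t,t_k)y$ over the steps after $t_k$.
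  Then $s_k=\mathcal O\bar\zeta(t_k)$, so $S_k=\kappa^4\beta^2\mathcal O\mathcal O^\T$ is admissible.
  Also $Z_{>k}=\mathcal O\zeta^0(t_k)+Z'$, where $Z'$ depends only on the noise after $t_k$.
  With $V'=\Cov Z'$, this gives
  \[
    V_k\succeq V',\qquad R_k\preceq V'+c(1+\beta^2)\mathcal O\mathcal O^\T .
  \]
  Apply (\ref{eq:energy}) to each column of $\mathcal O$ and sum:
  \[
    \tr(\mathcal O^\T V'^{-1}\mathcal O)\le c\int_{t_k}^T\|C(t)\Phi(t,t_k)\|_{\rm F}^2\,\dd t\le c .
  \]
  The last bound on the Frobenius norm does not depend on $n$, because $C\Phi$ has only $q$ rows.
  The inequality $\log\det(I+H)\le\tr H$ for $H\succeq0$ now gives $\cI\le c(1+\beta^2)$.

  \emph{Its accuracy.}
  Run the recursion without absorption.
  Define a continuous process by $\tilde\xi(0)=\xi(0)$ and
  \[
    \dd\tilde p=\tilde v\,\dd t,\qquad \dd\tilde z=(\bar a+C\bar\zeta)\,\dd t+\dd Z .
  \]
  The difference $\tilde z(t_k)-\bar z_k$ is a sum of rounding errors, so it is at most $cK\delta^2=cT\delta$.
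  The oscillation of $Z$ on one step has fourth moment at most $c\delta^2$.
  Its maximum over all steps therefore has $L^2$ norm at most $c(T\delta)^{1/4}$.
  Integrating once for the position, we find that
  \[
    e_*\triangleq\max_k\sup_{t\in[t_k,t_{k+1}]\cap[0,T]}|\tilde\xi(t)-\bar\xi_k|
  \]
  has $L^2$ norm at most $\Pi\delta^{1/4}$.

  The process $\tilde\xi$ solves (\ref{eq:core}) with $\dd Z$ replaced by $\dd Z+e\,\dd t$.
  Here $e$ is adapted, and the Lipschitz and stability conditions give $|e|\le cL(e_*+\delta)$.
  By (\ref{eq:girsanov}), (\ref{eq:energy}) and Pinsker's inequality, the laws of $\tilde\xi$ and $\xi$ are within $\Pi\delta^{1/4}$ in total variation.

  Likewise, $(p+y,z)$ solves (\ref{eq:core}) with a shifted initial position and a drift error of at most $cL|y|$.
  Its law is thus within $\Pi|y|$ of the law of $(p,z)$.
  Apply Lemma \ref{lem:graze} on $[0,T]$.
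  Each of its sets has probability at most $1/J+\Pi J\eta$, so grazing has probability at most $\Pi\sqrt\eta$.

  The sequence $\bar p_k$ and the path $\tilde p$ can disagree about collision only if $e_*>\eta/L$ or $\tilde p$ is grazing.
  The collision probability of the labeled model therefore differs from $F$ by at most
  \[
    \eps+\Pi\big(\sqrt\eta+\delta^{1/4}/\eta\big).
  \]
  Choose $\eta=(\eps/\Pi)^2$ and $K=\lceil T(\Pi/(\eps\eta))^4\rceil$, so that this is $O(\eps)$.

  Finally, run Proposition \ref{prop:belief} with $\theta=\eps$ for each initial lattice point in the box.
  Average the results with the probabilities of those points, computed by midpoint quadrature in $d+q$ dimensions.
  This is valid because $Z$ is independent of $\xi(0)$.
  The total error is $O(\eps)$, and the cost has the stated form.
  Rescaling $\eps$ and adding the error bound to the output completes the proof.
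\end{IEEEproof}

\medskip
\textbf{Proposition \ref{prop:lower}}
\begin{IEEEproof}
  Let $\dd\zeta=-\zeta\,\dd t+\sqrt2\,\dd w'$ and $\dd v=\varphi(\zeta)\,\dd t+\dd w''$, with independent noises and standard Gaussian initial states.
  Then $\zeta(t)\sim\mathcal N(0,I_n)$ for all $t$.
  Write $F(\varphi)$ for the probability of meeting the obstacle $[1,L]$.

  Passing from $\varphi\equiv0$ to $\varphi\equiv1$ adds $t^2/2$ to the position, which strictly increases the probability of meeting $[1,\infty)$.
  So for a large fixed $L$, we have $F(1)-F(0)=4\eps_0$ with $\eps_0>0$ independent of $n$.

  Suppose an algorithm makes $N\le\eps_0^2(n/e)^{n/2}$ evaluations on the input $\varphi\equiv0$.
  Let $\varphi_1$ be the distance to the set of evaluated points, capped at one.
  The algorithm gives the same answer on $\varphi_1$.

  Every unit ball has standard Gaussian measure at most $(e/n)^{n/2}$, by Anderson's inequality and the Chernoff bound for $\chi_n^2$.
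  Hence $P(\varphi_1(\zeta(t))\ne1)\le\eps_0^2$ for each $t$.
  By (\ref{eq:girsanov}) and Pinsker's inequality, $|F(\varphi_1)-F(1)|\le\eps_0$.
  Thus $F(\varphi_1)-F(0)\ge3\eps_0$, and the common answer is wrong by more than $\eps_0$ on one of the two inputs.
\end{IEEEproof}

\end{document}
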